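# On the convergence of split cuts for intersections of mixing sets and joint chance-constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how quickly rounds of split cuts convexify an intersection of mixing sets with shared continuous variables. Coefficients and data are arbitrary: each of $m$ binary variables switches off a system of linear constraints. Let $d$ be the number of continuous variables plus one or, if the systems differ only in their right-hand sides, the number of rows. For every linear objective that is bounded below, and for any big-M values, we prove that $r$ rounds leave at most a $2^{-\lfloor r/T\rfloor}$ fraction of the gap of the trivial relaxation, where $T=O((d\log m)^6)$. An example with two continuous variables matches this rate, for $r\le m-4$, up to polylogarithmic factors in the exponent.

Convergence is much slower under the cardinality constraint of a chance-constrained program. Suppose there are $t$ rows with random right-hand sides, at most $p$ violated scenarios, and an objective in the continuous variables. Then $r$ rounds leave at most an $\exp(2t-r^2/(144(p+t)))$ fraction of the initial gap, and a two-sided instance leaves at least $\exp(-40r^2/p)$ for $1\le r\le p/16$. The upper bound follows from a result on all mixed-binary programs: $O(\sqrt{m\log(\tau/\delta)})$ rounds close all but a $\delta$ fraction of the gap closed by any variable-branching tree with $\tau$ leaves.

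**Keywords** Mixing sets · Joint chance constraints · Split closure · Convex hull · Branch-and-bound

**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

Let $\Omega:=\{1,\dots,m\}$ with $m\ge2$, let $X\subseteq\mathbb R^n$ be a nonempty polyhedron, and let $C_j\subseteq\mathbb R^n$, $j\in\Omega$, be polyhedra. Consider the set $\mathcal Q$ of all $(\mathbf x,\mathbf z)$ with

$$
\mathbf x\in X,\qquad \mathbf z\in\{0,1\}^m,\qquad z_j=0\ \Rightarrow\ \mathbf x\in C_j\quad\forall j\in\Omega. \tag{1}
$$

The implications are usually written with big-M coefficients. The case of main interest is

$$
C_j=\{\mathbf x: A\mathbf x\ge \mathbf b^j\},\qquad A\in\mathbb R^{t\times n}. \tag{2}
$$

Each row of $A$ then defines a mixing set, and $\mathcal Q$ is the intersection of these $t$ sets.

The mixing inequalities describe the convex hull of a single mixing set [1,14]. They also suffice when every row has its own continuous variable [1,15]. Shared continuous variables are harder to handle. Liu, Kılınç-Karzan and Küçükyavuz [18] studied the set $\mathcal P$ given by

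$$
x_1+x_2+w_jz_j\ge w_j\qquad\forall j\in\Omega, \tag{3a}
$$
$$
x_1-x_2+(v_j+u)z_j\ge v_j\qquad\forall j\in\Omega, \tag{3b}
$$
$$
x_1\ge0,\qquad 0\le x_2\le u,\qquad \mathbf z\in\{0,1\}^m, \tag{3c}
$$

which models a two-sided constraint. For data with $0\le v_j\le w_j\le u$, they showed that one further family of inequalities completes the convex hull. This result was later extended by means of submodularity [15]. Three directions are proposed in [18]: general coefficients on several shared variables, data of arbitrary sign, and the addition of a cardinality or knapsack constraint.

The new inequality of [18] is a sum of two mixing inequalities with one coefficient tightened [18, Remark 2.1]. This suggests another approach to the three directions. Rather than seek a new family for each structure, we ask how many rounds of general-purpose cuts do the work of all such families. We use split cuts [8], which include Gomory's mixed-integer cuts and the mixed-integer rounding cuts.

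For any mixed-binary set, $m$ rounds give the convex hull [2], and this many can be necessary [10]. General results on convergence [12], and the recent bound on split rank that is polynomial in the encoding length [4], do not improve on $m$ here. For a mixing inequality with $m$ terms, Dash and Günlük [11] bound the rank by $m$, and Dey [13] gives a logarithmic lower bound for general integer variables. Logarithmic upper bounds are known for special pure integer inequalities, such as clique inequalities [6] (see also [22]). We know of no earlier result of this kind for arbitrary objectives over (1).

Throughout, $\mathbf a(V):=\sum_{j\in V}a_j$, and $\mathbf 1_V$ is the incidence vector of $V$. For a relaxation $P$, we write $P^r$ for its $r$th split closure. For a given objective, $\mathrm{opt}$ denotes the mixed-binary optimal value and $\mathrm{lp}_r$ the infimum over $P^r$.

### 1.1 Intersections of mixing sets

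Let $d:=n+1$. Under (2) we may take $d:=t$ instead. Let $\mathrm{lb}$ be the minimum of a linear objective over $X\times[0,1]^m$, and assume that it is finite. Our main result, Theorem 3.1, states that every big-M formulation of (1) satisfies

$$
\mathrm{opt}-\mathrm{lp}_r\le 2^{-\lfloor r/T\rfloor}(\mathrm{opt}-\mathrm{lb}),\qquad T=O\big((d\log m)^6\big).
$$

The rate does not depend on the coefficients, the signs of the data, or the big-M values. In particular, it applies to (3) with arbitrary $\mathbf w$ and $\mathbf v$. No comparable rate holds for splits on single variables.

### 1.2 Joint chance-constrained programs

A joint chance-constrained program (CCP) with $m$ equally likely scenarios has the form

$$
\min\{\mathbf c^\top\mathbf x:\ (\mathbf x,\mathbf z)\in\mathcal Q,\ \mathbf z(\Omega)\le p\}, \tag{4}
$$

where $p<m$ is a nonnegative integer [16,20]. Under (2) with fixed $t\ge 2$, Theorem 4.1 shows that the worst-case gap decays like $\exp(-\Theta(r^2/p))$ for $r\le p/16$, up to a constant factor. Thus $\Theta(\sqrt p)$ rounds are needed in the worst case to close half of the gap, and $\Theta(p)$ to close all of it. The lower bound holds for the set (3) under the assumptions of [18]. It persists if the formulation contains $\operatorname{conv}(\mathcal P)$ and the convex hull of each row with the cardinality constraint.

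The upper bound comes from a comparison of split closures with branch-and-bound trees. Earlier comparisons count cuts rather than rounds [3], or concern lift-and-project, which can need linearly many rounds to match a tree of linear size [9].

### 1.3 Outline

Section 2 collects basic facts on split closures and on the scenario structure. Section 3 proves geometric convergence for $\mathcal Q$ and examines its sharpness. Section 4 treats branching trees and the cardinality constraint. Section 5 lists open questions.

## 2 Problem setup and preliminaries

It is convenient to use the complemented variables $\mathbf s:=\mathbf 1-\mathbf z$, so that $s_j=1$ enforces scenario $j$. We denote points $(\mathbf x,\mathbf z)$ by $\xi$ or $\zeta$.

A *split* is a disjunction $\boldsymbol\pi^\top\mathbf s\le\pi_0$ or $\boldsymbol\pi^\top\mathbf s\ge\pi_0+1$ with $(\boldsymbol\pi,\pi_0)\in\mathbb Z^{m+1}$. For a convex set $P\subseteq\mathbb R^n\times[0,1]^m$, let $P^0:=P$ and

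$$
P^{r+1}:=\bigcap_{(\boldsymbol\pi,\pi_0)}\operatorname{conv}\{\xi\in P^r:\ \boldsymbol\pi^\top\mathbf s\le\pi_0\ \text{ or }\ \boldsymbol\pi^\top\mathbf s\ge\pi_0+1\}.
$$

The sets $P^r$ are convex, decrease with $r$, and are monotone in $P$. They contain every point of $P$ with binary $\mathbf z$. The *split rank* of an inequality is the least $r$ for which it is valid on $P^r$.

For $E\subseteq U\subseteq\Omega$, we define the *face*

$$
F(E,U):=\{\xi:\ s_j=1\ \ \forall j\in E,\quad s_j=0\ \ \forall j\notin U\}.
$$

The following fact is immediate from the definitions.

**Observation 2.1** *Let $F$ be a face, $\xi\in P^{r+1}\cap F$ and $S\subseteq\Omega$. Then $\xi=(1-\mu)\xi^0+\mu\xi^1$, where $\xi^0,\xi^1\in P^r\cap F$, $\mathbf s(S)=0$ at $\xi^0$, and $\mathbf s(S)\ge1$ at $\xi^1$. A term of weight zero is omitted. The weight $\mu$ is at most the value of $\mathbf s(S)$ at $\xi$, and every $s_j$ that vanishes at $\xi$ vanishes at $\xi^0$ and $\xi^1$.*

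A *formulation* of $\mathcal Q$ is a convex set $P$ with $\mathcal Q\subseteq P\subseteq\mathcal R$, where

$$
\mathcal R:=\{(\mathbf x,\mathbf z)\in X\times[0,1]^m:\ z_j=0\Rightarrow\mathbf x\in C_j\ \ \forall j\in\Omega\}.
$$

Every big-M relaxation is a formulation. The set $\mathcal R$ is convex, though in general not closed, and corresponds to infinite big-M values.

**Observation 2.2** *If $\xi\in\mathcal R^r$ and $J\subseteq\Omega$, then setting $s_j:=0$ for all $j\in J$ gives a point of $\mathcal R^r$.*

*Proof* This affine map sends $\mathcal R$ into itself, and the preimage of a split under it is a split. The claim follows by induction on $r$. □

Fix $\mathbf c$ such that $\mathbf c^\top\mathbf x$ is bounded below on $X$. For $V\subseteq\Omega$, let $\psi(V)$ be the minimum of $\mathbf c^\top\mathbf x$ over $X_V:=X\cap\bigcap_{j\in V}C_j$, with $\psi(V)=\infty$ if $X_V=\emptyset$. The parameter $d$ enters only through the next lemma, which is standard in low-dimensional linear programming [7,21].

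**Lemma 2.1** *There is a map $\operatorname{cl}:2^\Omega\to2^\Omega$ such that, for all $V,W\subseteq\Omega$:*

(i) *$V\subseteq\operatorname{cl}(V)$ and $\psi(\operatorname{cl}(V))=\psi(V)$;*

(ii) *$V\subseteq W\subseteq\operatorname{cl}(V)$ implies $\operatorname{cl}(W)=\operatorname{cl}(V)$;*

(iii) *some $B\subseteq V$ with $|B|\le d$ has $\operatorname{cl}(B)=\operatorname{cl}(V)$.*

*Proof* Under (2), let $\operatorname{cl}(\emptyset):=\emptyset$. For $V\neq\emptyset$, let $\operatorname{cl}(V)$ consist of all $j$ such that $\mathbf b^j$ is at most the componentwise maximum of $\{\mathbf b^i:i\in V\}$. Then (i) and (ii) are clear, and one maximizer for each row gives (iii) with $d=t$.

In general, let $\operatorname{cl}(V):=\Omega$ if $X_V=\emptyset$. Otherwise, let $\mathbf x^V$ be the unique lexicographic minimizer of $(\mathbf c^\top\mathbf x,\|\mathbf x\|^2)$ over $X_V$, and let $\operatorname{cl}(V):=\{j:\mathbf x^V\in C_j\}$. Again (i) and (ii) are clear.

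For (iii), let $D$ be the convex set of points of $X$ that are lexicographically better than $\mathbf x^V$, with $D:=X$ if $X_V=\emptyset$. Then $D\cap\bigcap_{j\in V}C_j=\emptyset$. By Helly's theorem, the same holds for some $B\subseteq V$ with $|B|\le n+1$. Hence $\mathbf x^B=\mathbf x^V$ or $X_B=\emptyset$, respectively. □

We may assume $d\le m$. We call the sets $\operatorname{cl}(V)$ *closed*. By (iii), there are at most $N:=(m+1)^d$ of them. Let

$$
\mathcal C(E,U):=\{\operatorname{cl}(V):E\subseteq V\subseteq U\}.
$$

The next lemma provides a binary search over the closed sets. Each step asks whether some scenario in a set $J$ is enforced.

**Lemma 2.2** *If $\gamma:=|\mathcal C(E,U)|\ge2$, then there is a set $J\subseteq U\setminus E$ such that $\mathcal C(E,U\setminus J)$ and all $\mathcal C(E\cup\{j\},U)$, $j\in J$, have at most $(1-\frac1{4d})\gamma$ members.*

*Proof* Let $J$ consist of all $j\in U$ that are missing from at least $\gamma/(4d)$ members of $\mathcal C(E,U)$. Then $J\cap E=\emptyset$. Every member of $\mathcal C(E\cup\{j\},U)$ contains $j$, which gives the bound for these families.

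Let $B$ be given by Lemma 2.1(iii) for the set $U\setminus J$. Suppose that $E\subseteq V\subseteq U\setminus J$ and $B\subseteq\operatorname{cl}(V)$. Two applications of Lemma 2.1(ii) give $\operatorname{cl}(V)=\operatorname{cl}(V\cup B)=\operatorname{cl}(B)$. So every member of $\mathcal C(E,U\setminus J)$ other than $\operatorname{cl}(B)$ misses an element of $B$. Since $B\cap J=\emptyset$, this family has at most $1+d\cdot\gamma/(4d)\le3\gamma/4$ members. □

The search therefore ends after at most $K:=\lceil4d\ln N\rceil$ steps.

## 3 Split closures of the set $\mathcal Q$

The main result of this section is the following.

**Theorem 3.1** *Let $d=n+1$, or $d=t$ if (2) holds. There is an integer $T=O((d\log m)^6)$, depending only on $d$ and $m$, with the following property. Let $P$ be a formulation of $\mathcal Q$, and let $\mathbf c^\top\mathbf x+\mathbf f^\top\mathbf z$ have a finite minimum $\mathrm{lb}$ over $X\times[0,1]^m$. Then, for all $r\ge0$,*

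$$
\mathrm{opt}-\mathrm{lp}_r\le2^{-\lfloor r/T\rfloor}(\mathrm{opt}-\mathrm{lb}).
$$

The proof follows the search of Lemma 2.2. The difficulty is that a split cannot carry out a step of this search. The side $\mathbf s(J)\ge1$ enforces no particular scenario, and later splits need not preserve this inequality. Section 4 shows that this obstacle is real in general. We overcome it by moving the weight of a valid inequality onto a sparse random sample of $J$.

### 3.1 Two auxiliary results

Let

$$
L:=2\lceil\log_2N\rceil+16,\qquad T_1:=\lceil8L\ln(2m)\rceil.
$$

The first lemma says that splits quickly find an enforced scenario in a set of small total mass.

**Lemma 3.1** *Let $F$ be a face, $\boldsymbol\sigma\in\mathbb Z^m_+$ and $Y:=\boldsymbol\sigma^\top\mathbf s$. Let $Z$ be an affine function that is nonnegative on $\mathcal R^q\cap F$. Suppose that $Z\ge Y$ at every point of $\mathcal R^q\cap F$ at which either $Y\ge L$, or $s_j=1$ for some $j$ with $\sigma_j>0$. Then $Z\ge Y/2$ on $\mathcal R^{q+T_1}\cap F$.*

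*Proof* Let $k(\xi)$ be the number of indices $j$ with $\sigma_js_j>0$ at $\xi$, and let $\rho:=1-1/(8L)$. We show by induction on $i$ that

$$
Y(\xi)-Z(\xi)\le\rho^i\,k(\xi)\,Y(\xi)\qquad\forall\xi\in\mathcal R^{q+i}\cap F. \tag{5}
$$

This suffices, because $k(\xi)\le m$ and $\rho^{T_1}\le1/(2m)$.

For $i=0$, (5) follows from $Z\ge0$. Let $i\ge1$ and $k:=k(\xi)$. We may assume $0<Y(\xi)<L$, since otherwise the left-hand side is nonpositive. Let $S$ consist of the $\lceil k/(4L)\rceil$ indices with the smallest positive values $\sigma_js_j$. Write $\xi=(1-\mu)\xi^0+\mu\xi^1$ as in Observation 2.1. Then $k(\xi^1)\le k$ and $k(\xi^0)\le(1-\frac1{4L})k$.

Suppose first that $\mu=0$, or $|S|=1$, or $Y(\xi^1)\ge L$. Then $\xi^1$ makes no positive contribution to $Y-Z$. Since $(1-\mu)Y(\xi^0)\le Y(\xi)$, the induction hypothesis at $\xi^0$ gives (5).

Otherwise $k>4L$, so $|S|\le k/(2L)$. By the choice of $S$,

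$$
\mu\le\sum_{j\in S}\sigma_js_j\le\frac{Y(\xi)}{2L}.
$$

Since $Y(\xi^1)<L$, it follows that $(1-\mu)Y(\xi^0)\ge Y(\xi)/2$. The induction hypothesis at both points yields

$$
Y(\xi)-Z(\xi)\le\rho^{i-1}k\Big(Y(\xi)-\frac{(1-\mu)Y(\xi^0)}{4L}\Big)\le\rho^ik\,Y(\xi).\qquad\square
$$

The second lemma supplies the sample.

**Lemma 3.2** *Let $\boldsymbol\lambda\in\mathbb R^m_+$ and $\bar{\mathbf s}\in[0,1]^m$ satisfy $\boldsymbol\lambda^\top\bar{\mathbf s}>0$. There is a vector $\boldsymbol\sigma\in\mathbb Z^m_+$, vanishing wherever $\boldsymbol\lambda$ does, such that $\boldsymbol\sigma^\top\bar{\mathbf s}\ge\boldsymbol\lambda^\top\bar{\mathbf s}/2$ and*

$$
\boldsymbol\sigma(V)\le2\boldsymbol\lambda(V)+L/2\qquad\text{for every closed set }V. \tag{6}
$$

*Proof* Let the $\sigma_j$ be independent Poisson variables with means $\lambda_j$, and call a vector *good* if it satisfies (6). We have $\mathbb E\,2^{\boldsymbol\sigma(V)}=e^{\boldsymbol\lambda(V)}\le2^{2\boldsymbol\lambda(V)}$. By Markov's inequality,

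$$
\mathbb P\big(\boldsymbol\sigma(V)>2\boldsymbol\lambda(V)+L/2-1\big)\le2^{1-L/2}\le\frac1{2N}.
$$

Hence, for each $j$, the vector $\boldsymbol\sigma+\mathbf 1_{\{j\}}$ is good with probability at least $1/2$. The identity $i\,\mathbb P(\sigma_j=i)=\lambda_j\,\mathbb P(\sigma_j=i-1)$ gives

$$
\mathbb E[\sigma_j;\ \boldsymbol\sigma\text{ good}]=\lambda_j\,\mathbb P(\boldsymbol\sigma+\mathbf 1_{\{j\}}\text{ good})\ge\lambda_j/2.
$$

Thus $\mathbb E[\boldsymbol\sigma^\top\bar{\mathbf s};\ \boldsymbol\sigma\text{ good}]\ge\boldsymbol\lambda^\top\bar{\mathbf s}/2>0$, and some good outcome attains at least this value. □

### 3.2 Geometric convergence

By monotonicity, it suffices to treat $P=\mathcal R$. We may also assume $\mathbf f\ge\mathbf 0$. Indeed, replacing a negative $f_j$ by zero raises $\mathrm{opt}$ and $\mathrm{lb}$ by exactly $|f_j|$, and raises $\mathrm{lp}_r$ by at most $|f_j|$. Then $\mathrm{lb}=\psi(\emptyset)$. The case $\mathrm{opt}=\mathrm{lb}$ is trivial, so we let $\Gamma:=\mathrm{opt}-\mathrm{lb}>0$ and define

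$$
y:=\frac{\mathbf c^\top\mathbf x-\mathrm{lb}}{\Gamma},\qquad \phi(V):=\min\Big\{1,\frac{\psi(V)-\mathrm{lb}}{\Gamma}\Big\}.
$$

A *minorant* is a function $\ell(\mathbf s)=a_0+\mathbf a^\top\mathbf s$ with $\mathbf a\ge\mathbf 0$ and $\ell(\mathbf 1_V)\le\phi(V)$ for all $V\subseteq\Omega$. By Lemma 2.1(i), it is enough to check this for closed sets $V$.

Let $\eta_r$ be the least $\eta\ge0$ such that $y\ge\ell-\eta$ on $\mathcal R^r$ for **every** minorant $\ell$. We have $\eta_0\le1$, because $y\ge0$ and $\ell(\mathbf s)\le\ell(\mathbf 1)\le1$ on $\mathcal R$. Treating all minorants together allows us to apply the current error bound to a sampled version of $\ell$.

Fix $R\ge0$ with $\eta:=\eta_R>0$, and fix a minorant $\ell=a_0+\mathbf a^\top\mathbf s$. The affine function

$$
G:=y-\ell+\eta
$$

is nonnegative on $\mathcal R^R$. Our aim is to show that $G\ge\eta/2$ after $T$ further rounds. Let

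$$
\varepsilon:=\frac1{4K},\qquad I:=\Big\lceil\frac{8L}{\varepsilon}\ln\frac{\sqrt{m+1}}{\varepsilon}\Big\rceil,\qquad T_2:=1+IT_1,\qquad T:=KT_2.
$$

Since $K=O(d^2\log m)$, $L=O(d\log m)$ and $d\le m$, we have $T=O(K^2L^2\log^2m)=O((d\log m)^6)$.

The next lemma carries out one step of the search at a small loss.

**Lemma 3.3** *Let $E\subseteq U$, $J\subseteq U\setminus E$, $g>0$ and $r\ge R$. Suppose that $G\ge g$ on $\mathcal R^r\cap F(E,U\setminus J)$ and on $\mathcal R^r\cap F(E\cup\{j\},U)$ for every $j\in J$. Then $G\ge(1-2\varepsilon)g$ on $\mathcal R^{r+T_2}\cap F(E,U)$.*

*Proof* Write $F:=F(E,U)$. Let $\tilde a_j:=\min\{a_j,g\}$ for $j\in J$, let $\tilde a_j:=0$ otherwise, and define

$$
H:=G+\tilde{\mathbf a}^\top\mathbf s.
$$

(a) We first show that $H\ge g$ on $\mathcal R^{r+1}\cap F$. Let $J_1:=\{j\in J:a_j>g\}$, and consider a point of $\mathcal R^r\cap F$. If $\mathbf s(J_1)\ge1$, then $H\ge G+g\ge g$. If $\mathbf s(J_1)=0$, then $H$ equals the value of $G$ at the point obtained by setting $s_j:=0$ for all $j\in J$. That point lies in $\mathcal R^r\cap F(E,U\setminus J)$ by Observation 2.2, so again $H\ge g$. Observation 2.1 now gives the claim.

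(b) For $q\ge r+1$ and $\kappa>0$, consider the statement

$$
G\ge(1-\varepsilon)g-\kappa\sqrt H\qquad\text{on }\mathcal R^q\cap F. \tag{7}
$$

By (a) and $G\ge0$, it holds for $q=r+1$ and $\kappa=\sqrt g$. We show that if (7) holds for $(q,\kappa)$, then it holds for $\big(q+T_1,(1-\frac{\varepsilon}{8L})\kappa\big)$.

Let $\bar\xi\in\mathcal R^{q+T_1}\cap F$ have complemented variables $\bar{\mathbf s}$, and let $M:=H(\bar\xi)\ge g$. We may assume $G(\bar\xi)<(1-\varepsilon)g$. Then

$$
\tilde{\mathbf a}^\top\bar{\mathbf s}=M-G(\bar\xi)\ge\varepsilon M.
$$

Lemma 3.2 with $\boldsymbol\lambda=\tilde{\mathbf a}/M$ gives a vector $\boldsymbol\sigma$ supported on $J$. The function $Y:=\boldsymbol\sigma^\top\mathbf s$ satisfies $Y(\bar\xi)\ge\varepsilon/2$.

Consider the sampled function

$$
\ell':=\ell-\tilde{\mathbf a}^\top\mathbf s+\frac M2Y-\frac{ML}4.
$$

Its coefficients are nonnegative, and (6) gives $\ell'(\mathbf 1_V)\le\ell(\mathbf 1_V)$ for every closed $V$. So $\ell'$ is a minorant, and $y\ge\ell'-\eta$ on $\mathcal R^R$. This inequality reads $H\ge MY/2-ML/4$. Consequently, on $\mathcal R^R$,

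$$
Y\ge L\quad\Longrightarrow\quad H\ge MY/4\ge4M. \tag{8}
$$

Now replace $\sqrt H$ in (7) by its tangent at $H=M$, and define the affine function

$$
Z:=\frac{2L}{\kappa\sqrt M}\Big(G-(1-\varepsilon)g+\kappa\,\frac{H+M}{2\sqrt M}\Big).
$$

We check the hypotheses of Lemma 3.1 on $\mathcal R^q\cap F$.

- By (7), $Z\ge\frac LM(\sqrt H-\sqrt M)^2\ge0$.
- If $Y\ge L$, then (8) gives $Z\ge LH/(4M)\ge LY/16\ge Y$.
- If $Y<L$ and $s_j=1$ for some $j\in J$, then $G\ge g$ by assumption. Since $H\ge 0$, we get $Z\ge L>Y$.

Therefore $Z(\bar\xi)\ge Y(\bar\xi)/2\ge\varepsilon/4$. Because $H(\bar\xi)=M$, this is the required inequality

$$
G(\bar\xi)\ge(1-\varepsilon)g-\Big(1-\frac{\varepsilon}{8L}\Big)\kappa\sqrt M.
$$

(c) After $I$ applications of (b), statement (7) holds with $q=r+T_2$ and $\kappa\le\varepsilon\sqrt{g/(m+1)}$. At any point with $G<g$ we have $H\le(m+1)g$, so $\kappa\sqrt H\le\varepsilon g$. The lemma follows. □

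We can now combine the steps of the search.

*Proof of Theorem 3.1* We claim that, for $i=0,\dots,K$,

$$
|\mathcal C(E,U)|\le\Big(1-\frac1{4d}\Big)^{-i}\quad\Longrightarrow\quad G\ge(1-2\varepsilon)^i\eta\ \text{ on }\ \mathcal R^{R+iT_2}\cap F(E,U).
$$

If $|\mathcal C(E,U)|=1$, then $\phi(E)=\phi(U)$ by Lemma 2.1(i). On $\mathcal R\cap F(E,U)$ we then have

$$
y\ge\phi(E)=\phi(U)\ge\ell(\mathbf 1_U)\ge\ell(\mathbf s),
$$

so $G\ge\eta$. This covers $i=0$. If $|\mathcal C(E,U)|\ge2$, the claim follows by induction on $i$ from Lemmas 2.2 and 3.3.

Take $i=K$, $E=\emptyset$ and $U=\Omega$. Since $(1-2\varepsilon)^K\ge1/2$, we obtain $G\ge\eta/2$ on $\mathcal R^{R+T}$. The minorant $\ell$ was arbitrary, so $\eta_{R+T}\le\eta_R/2$. This also holds when $\eta_R=0$. Hence $\eta_r\le2^{-\lfloor r/T\rfloor}$.

Finally, $1-\mathbf f^\top(\mathbf 1-\mathbf s)/\Gamma$ is a minorant, because $\mathbf f\ge\mathbf 0$ and $\psi(V)+\mathbf f(\Omega\setminus V)\ge\mathrm{opt}$ for all $V$. For this minorant, $y\ge\ell-\eta_r$ reads $\mathbf c^\top\mathbf x+\mathbf f^\top\mathbf z\ge\mathrm{opt}-\eta_r\Gamma$. □

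**Corollary 3.1** *Let $\mathbf f\in\mathbb Z^m_+$, and let $f_0$ be a positive integer. If $\mathbf f^\top\mathbf z\ge f_0$ is valid for $\mathcal Q$, then its split rank in any formulation is at most $T(\lfloor\log_2f_0\rfloor+1)+1$.*

*Proof* By Theorem 3.1 with $\mathbf c=\mathbf 0$, we have $\mathrm{lp}_r>f_0-1$ for $r=T(\lfloor\log_2f_0\rfloor+1)$. One split with normal $\mathbf f$ completes the derivation. □

For example, the least number of constraints whose removal makes a linear system feasible is certified, in fixed dimension, by $O(\log^7m)$ rounds.

**Remark 3.1** The proof of Theorem 3.1 uses only the splits $\mathbf s(S)\le0$ or $\mathbf s(S)\ge1$. Splits on single variables do not suffice, by a version of the clique example of [19]. Let $X=[-m,m]$ and $C_j=\{j/m\}$, with the formulation $|x-j/m|\le(2m+2)z_j$.

If $|W|\ge r+2$ and $|\omega|\le m-r$, then $(x,\mathbf s)=(\omega,\mathbf 1_W)/(r+2)$ survives $r$ rounds of single-variable splits. This is clear for $r=0$. For $r\ge1$ and any $j\in W$, the point is a convex combination of $(j/m,\mathbf 1_{\{j\}})$ and $(\omega-j/m,\mathbf 1_{W\setminus\{j\}})/(r+1)$, so induction applies. Hence $\mathbf z(\Omega)\ge m-1$ needs at least $m-2$ such rounds.

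### 3.3 How sharp is the rate?

With two continuous variables, the gap can persist for almost $m$ rounds, and the exponent in Theorem 3.1 is then correct up to polylogarithmic factors.

**Proposition 3.1** *For every $m\ge4$, there are an instance of (1) with $n=2$, a big-M formulation and an objective such that $\mathrm{opt}-\mathrm{lp}_r\ge m^{-2r-3}(\mathrm{opt}-\mathrm{lb})>0$ for all $r\le m-4$.*

*Proof* Let $X:=[0,2m]\times[0,m^2]$ and $C_j:=\{\mathbf x:jx_1-x_2=j^2\}$. Define $P$ by $|jx_1-x_2-j^2|\le4m^2z_j$, so that $X\times[\frac12,1]^m\subseteq P$.

No three of the lines $C_j$ meet. For $i\ne j$, the *pair point* $\mathbf x=(i+j,ij)$, $\mathbf s=\mathbf 1_{\{i,j\}}$ belongs to $\mathcal Q$. Take the objective $x_1+\sum_j(m+j)z_j$. Up to a constant, it equals $x_1-\sum_j(m+j)s_j$. This expression is $-2m$ at each pair point and at least $-2m$ on $\mathcal Q$. So all pair points are optimal, and $0<\mathrm{opt}-\mathrm{lb}\le2m^2$.

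Let $\xi(W)$ be the average of the pair points with $i,j\in W$, and let $\mathbf e$ be the unit direction that decreases $x_1$. It suffices to prove that

$$
\xi(W)+m^{-2r}\mathbf e\in P^r\qquad\text{whenever }|W|\ge r+4.
$$

We use a height argument in the style of [8]. The case $r=0$ is clear. Let $r\ge1$ and $\Delta:=m^{-2(r-1)}$, and fix a split $(\boldsymbol\pi,\pi_0)$. We first find a point $\zeta+\Delta'\mathbf e\in P^{r-1}$ that satisfies the split, where $\Delta'\ge\Delta/2$ and $\zeta$ is a convex combination of pair points of $W$.

- Suppose that $\pi_i+\pi_j\notin\{\pi_0,\pi_0+1\}$ for some pair in $W$. Then either $\xi(W)+\Delta\mathbf e$ or its midpoint with this pair point satisfies the split.
- Otherwise, the sum of the two largest $\pi_j$, $j\in W$, exceeds the sum of the two smallest by at most one. So $\boldsymbol\pi$ is constant on $W\setminus\{j\}$ for some $j$, and $\boldsymbol\pi^\top\mathbf s$ is an integer at $\xi(W\setminus\{j\})+\Delta\mathbf e$.

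With $\omega:=1/\binom{|W|}2\ge2/m^2$, we can write $\xi(W)=\omega\zeta+(1-\omega)\zeta'$, where $\zeta'$ is also a convex combination of pair points. Hence both $\xi(W)$ and $\xi(W)+\omega\Delta'\mathbf e$ lie in the convex hull associated with the split. Since $\omega\Delta'\ge m^{-2r}$, so does $\xi(W)+m^{-2r}\mathbf e$. □

## 4 Split closures under a cardinality constraint

We now turn to (4). A *formulation* of (4) is a convex subset of $\mathcal R\cap\{\mathbf z(\Omega)\le p\}$ that contains all feasible points. We assume that $\mathrm{opt}$ and $\mathrm{lp}_0$ are finite.

**Theorem 4.1**

(i) *Under (2), every formulation of (4) satisfies, for all $r\ge0$,*

$$
\mathrm{opt}-\mathrm{lp}_r\le\exp\Big(2t-\frac{r^2}{144(p+t)}\Big)(\mathrm{opt}-\mathrm{lp}_0).
$$

*Moreover, $\mathrm{lp}_{p+t}=\mathrm{opt}$.*

(ii) *For all $m>p\ge16$, there is an instance of (3) with $0\le v_j\le w_j\le u$ that has the following property. Let $\mathcal M_1$ be defined by (3a), (3c) and $\mathbf z(\Omega)\le p$, and let $\mathcal M_2$ be defined likewise with (3b). For the objective $2x_1$ and the formulation*

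$$
P=\operatorname{conv}(\mathcal P)\cap\operatorname{conv}(\mathcal M_1)\cap\operatorname{conv}(\mathcal M_2),
$$

*we have, for $1\le r\le p/16$,*

$$
\mathrm{opt}-\mathrm{lp}_r\ge\exp\Big(-\frac{40r^2}p\Big)(\mathrm{opt}-\mathrm{lp}_0)>0.
$$

### 4.1 Split closures and branching trees

Consider a tree that branches on single binary variables. Each node $v$ determines a face $F_v$. A *marking* selects one of the two edges below each internal node. The next result applies to every mixed-binary program.

**Proposition 4.1** *Let $P\subseteq\mathbb R^n\times[0,1]^m$ be convex. Consider a marked tree of depth at most $h$, where $h\ge1$, with at most $k$ marked edges on each path from the root to a leaf. Let $D$ be an affine function with $D\le1$ on $P$ and $D\le0$ on $P\cap F_v$ for every leaf $v$. Then $D\le0$ on $P^h$, and for all $r\ge0$,*

$$
D\le\exp\Big(2k-\frac{r^2}{144h}\Big)\qquad\text{on }P^r.
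$$

If the tree has $\tau$ leaves, then marking the edge to the child with fewer leaves gives $k\le\log_2\tau$. We may assume $h\le m$, so $O(\sqrt{m\log(\tau/\delta)})$ rounds give $D\le\delta$. The bound has the same form as known bounds for quantum search [5] and for the quantum simulation of decision trees [17], although we use neither result.

*Proof* Splitting on the branching variables, one level per round, gives $D\le0$ on $P^h$. The case $r=0$ is trivial, so let $1\le r<h$. Put $\beta:=\lceil8h/r\rceil$ and $\lambda:=1/(8\beta)$.

For a node $v$, let $h_v$ be the depth of its subtree, and let $k_v$ be the largest number of marked edges on a downward path from $v$. We show by induction on $q$ that

$$
D\le\Phi(v,q):=\exp\big(2k_v+\lambda(4h_v/\beta-q)\big)\qquad\text{on }P^q\cap F_v. \tag{9}
$$

This is clear for leaves. For an internal node $k_v\ge1$, so (9) is also clear when $q\le16\beta$.

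Let $v$ be internal, $q>16\beta$, $\xi\in P^q\cap F_v$ and $\Phi:=\Phi(v,q)$. Follow unmarked edges from $v$ for $\beta$ steps, or until a leaf is reached, and call the final node $v'$. For the $i$th step, let $l_i\in\{z_j,1-z_j\}$ be the branching literal that equals one on the marked edge.

(a) Suppose that $\sum_il_i(\xi)\le1/2$. Apply the split $\sum_il_i\le0$ or $\sum_il_i\ge1$. The first side has weight at least $1/2$ and lies in $F_{v'}$. There $D\le e^{-3\lambda}\Phi$, because either $v'$ is a leaf or $h_{v'}\le h_v-\beta$. On the second side, $D\le e^{\lambda}\Phi$. Therefore

$$
D(\xi)\le\tfrac12(e^{-3\lambda}+e^{\lambda})\Phi\le e^{-\lambda+2\lambda^2}\Phi\le\Phi.
$$

(b) Otherwise, $\mu:=l_i(\xi)>1/(2\beta)$ for some $i$. Split on this variable. On the side $l_i=0$, we have $D\le e^\lambda\Phi$. On the side $l_i=1$, split further on the variables of the earlier steps. This gives a convex combination of points of $P^{q-\beta}$, each in the face of a node reached from $v$ through a marked edge. At these points, $D\le e^{-2+1/8}\Phi\le\Phi/2$. Therefore

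$$
D(\xi)\le e^{\lambda}(1-\mu/2)\Phi\le e^{1/(8\beta)-1/(4\beta)}\Phi\le\Phi.
$$

This proves (9). At the root, $4h/\beta\le r/2$ and $\beta\le9h/r$. So for $q=r$, the exponent is at most $2k-r/(16\beta)\le2k-r^2/(144h)$. □

*Proof of Theorem 4.1(i)* We may assume $\mathrm{opt}>\mathrm{lp}_0$. We build a tree that treats the rows in turn. For row $i$, scan the scenarios in nonincreasing order of $b_i^j$, branching on $z_j$ whenever it is not yet fixed. Move to the next row at the first scenario with $z_j=0$. Stop when all rows have been treated or $p+1$ variables have been fixed to one. Mark the edges $z_j=0$. We can then take $k=t$ and $h=p+t$.

A leaf with $p+1$ variables fixed to one does not meet $P$. At any other leaf, $\mathbf x$ satisfies every scenario whose variable is not fixed to one, so $\mathbf c^\top\mathbf x\ge\mathrm{opt}$. Apply Proposition 4.1 with $D=(\mathrm{opt}-\mathbf c^\top\mathbf x)/(\mathrm{opt}-\mathrm{lp}_0)$. □

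**Remark 4.1** If $\mathbf c^\top\mathbf x$ is bounded below on $X$, part (i) holds for arbitrary polyhedra $C_j$ with $t$ replaced by $K=O(n^2\log m)$. At each step of the search in Lemma 2.2, branch on the elements of $J$ until one has $z_j=0$ or $J$ is exhausted. As before, stop if $p+1$ variables have been fixed to one. At every other leaf, $\mathbf c^\top\mathbf x\ge\psi(E)=\psi(U)\ge\mathrm{opt}$.

### 4.2 A two-sided instance with slow convergence

*Proof of Theorem 4.1(ii)* Partition $\Omega$ into $\Omega_0,\Omega_1,\Omega_2$, with $|\Omega_1|+|\Omega_2|=p+1$ and $|\Omega_1|,|\Omega_2|\ge p/2$. Let $u:=2$. Let $(w_j,v_j)$ equal $(1,0)$ on $\Omega_0$, $(2,0)$ on $\Omega_1$, and $(1,1)$ on $\Omega_2$.

We use the coordinates $\theta_1:=x_1+x_2-1$ and $\theta_2:=x_1-x_2$, in which the objective is $1+\theta_1+\theta_2$. Every $\boldsymbol\theta\in[0,1]^2$ satisfies the bounds in (3c). Every feasible point enforces a scenario in $\Omega_1\cup\Omega_2$, so $\mathrm{opt}=2$. Also, $\theta_i\ge0$ on $\mathcal M_i$, so $\mathrm{opt}-\mathrm{lp}_0\le1$.

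All points below have $s_j=1$ for $j\in\Omega_0$. We repeatedly use the fact that a vector with entries in $[0,1]$ and sum at least one is a convex combination of nonzero binary vectors.

Fix an integer $\beta\ge4$, and define $\alpha_q$ by $1-2\alpha_q=(1-2/\beta)^{q+1}$. For $W\subseteq\Omega_1\cup\Omega_2$, let $\xi_q(W)$ be the point with $\theta_1=\theta_2=\alpha_q$ and $\mathbf s=\mathbf 1_{\Omega_0}+\mathbf 1_W/\beta$. We claim that

$$
\xi_q(W)\in P^q\qquad\text{whenever }|W\cap\Omega_i|\ge(q+1)\beta\ \text{ for } i=1,2. \tag{10}
$$

(a) Let $q=0$, so that $\alpha_0=1/\beta$. Give weight $1/\beta$ to the point with $\boldsymbol\theta=(1,1)$ and $\mathbf s=\mathbf 1_{\Omega_0\cup W}$. Give the remaining weight to the point with $\boldsymbol\theta=(0,0)$ and $\mathbf s=\mathbf 1_{\Omega_0}$. This shows that $\xi_0(W)\in\operatorname{conv}(\mathcal P)$.

For $\mathcal M_1$, use the same two points, but replace their coordinates in $\Omega_2$ by $\mathbf 1_{W\cap\Omega_2}/\beta$. This vector is a convex combination of nonzero binary vectors, and $w_j=1$ on $\Omega_2$. So both modified points lie in $\operatorname{conv}(\mathcal M_1)$. The argument for $\mathcal M_2$ is the same, because $v_j=0$ on $\Omega_1$.

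(b) Let $q\ge1$, and fix a split with normal $\boldsymbol\pi$. Choose a smallest set $S\subseteq W$ with $\boldsymbol\pi(S)\equiv\boldsymbol\pi(W)\pmod\beta$. Any $\beta$ integers have a nonempty subfamily whose sum is divisible by $\beta$, so $|S|<\beta$.

Let $W':=W\setminus S$. By induction, $\xi_{q-1}(W')\in P^{q-1}$. At this point $\boldsymbol\pi^\top\mathbf s$ is an integer, so the point satisfies the split.

For $i=1,2$, let $\zeta^i$ be the point with $\theta_i=1$, $\theta_{3-i}=0$ and

$$
\mathbf s=\mathbf 1_{\Omega_0}+\mathbf 1_{S\cap\Omega_i}+\frac2\beta\mathbf 1_{W'\cap\Omega_i}.
$$

Since $\mathbf s(\Omega_i)\ge1$, the point $\zeta^i$ is a convex combination of feasible points. These lie in $P^{q-1}$ and satisfy the split. A coordinatewise check gives

$$
\xi_q(W)=\Big(1-\frac2\beta\Big)\xi_{q-1}(W')+\frac1\beta\zeta^1+\frac1\beta\zeta^2.
$$

The split was arbitrary, so (10) follows.

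(c) Given $1\le r\le p/16$, take $\beta:=\lfloor p/(4r)\rfloor$ and $W:=\Omega_1\cup\Omega_2$. Then $\beta\ge4$, $\beta\ge p/(5r)$ and $(r+1)\beta\le p/2$. By (10),

$$
\mathrm{opt}-\mathrm{lp}_r\ge\Big(1-\frac2\beta\Big)^{r+1}\ge e^{-8r/\beta}\ge e^{-40r^2/p}.\qquad\square
$$

**Remark 4.2** In this instance, the single inequality $2x_1\ge2$ closes the gap. It is a quantile cut [23] for the sum of the two rows. Such cuts can therefore have split rank linear in $p$, even after all valid inequalities for $\mathcal P$, $\mathcal M_1$ and $\mathcal M_2$ have been added.

## 5 Conclusions and future directions

The two theorems separate the two sources of difficulty in a joint CCP. For fixed $d$, split cuts capture the interaction between mixing sets in a number of rounds that is polylogarithmic in $m$ and logarithmic in the accuracy, whatever the coefficients and data. Their interaction with the cardinality constraint can take on the order of $\sqrt p$ rounds to capture even approximately. In terms of worst-case rank, special-purpose inequalities thus add the most when they combine several rows with that constraint.

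Our results concern closures. They give neither an explicit description of $\operatorname{conv}(\mathcal Q)$ nor an efficient rule for selecting cuts. We have not optimized the exponent in $T$, and the bound improves on $m$ rounds only for very large $m$. Three questions remain open: the true order of $T$, whether the exact split rank of $\operatorname{conv}(\mathcal Q)$ is polylogarithmic under (2) with fixed $t$, and the correct dependence on $t$ in Theorem 4.1.
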